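# How Accurate Can a Trust Score Be? Minimax Rates for High-Density Sets on Noisy Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust score of Jiang, Kim, Guan and Gupta judges a prediction by the distances from the test point to estimated high-density sets of the classes. Its guarantee is governed by the Hausdorff error of these estimates. We determine the best possible error when the data lie on an unknown $d$-dimensional manifold of bounded condition number, mixed with noise of higher dimension. For $d\ge2$ and boundary exponent $\beta>0$, the minimax rate is
$$(\log n/n)^{1/(2\beta+d)}+n^{-3/(\beta(d+1)+d)},$$
up to logarithmic factors in the second term only. That term is polynomially larger than the first exactly when $\beta(d-5)>2d$. Our estimator does not know the dimension, the exponent, the density level or the amount of noise. For each fixed smooth manifold, a variant attains the first term alone. The minimax rate is also the width of the band of test points on which agreement with the Bayes classifier cannot be certified.

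## 1 Introduction

Someone who acts on a classifier's output needs a way to recognize unreasonable predictions. Jiang, Kim, Guan and Gupta [1] proposed a geometric one. They discard the $\alpha$-fraction of each class with the lowest empirical density. The *trust score* is then the distance to the nearest competing class divided by the distance to the predicted class. Under a margin condition, it detects agreement with the Bayes classifier up to the Hausdorff error of the filtering step.

Their strongest bound on this error [1, Theorem 3] treats a $d$-dimensional manifold mixed with ambient noise, with a density that leaves the critical level like the $\beta$-th power of the distance. With $k$ neighbors the bound is $n^{-1/2d}+(\log n/k)^{1/2\beta}$. The best $k$ that their proof allows (see Remark 2) gives, up to logarithms,
$$n^{-1/2d}+n^{-1/(2\beta+d\max\{1,\beta\})}.\tag{1}$$

We show that (1) can be improved by a power of $n$ for every $d\ge3$ and every $\beta$, and we find the optimal exponent. The first term of (1), which pays for the unknown density level, is removed by an isoperimetric argument. The second is reduced by using close pairs of sample points to correct for curvature and for noise near the manifold. A matching lower bound shows that in dimension six and above, noise can imitate the manifold well enough to change the rate.

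## 2 Related Work

For a known level in $\mathbb R^d$, Tsybakov [2] established the Hausdorff rate $(\log n/n)^{1/(2\beta+d)}$. Singh, Scott and Nowak [3] attained it for general shapes, and adapted to $\beta$ at the cost of a slowly diverging factor. On an unknown manifold, with a known level and no noise, Jiang [4] obtained the second term of (1) and pointed out the gap for $\beta>1$.

Euclidean level sets of prescribed probability are studied in [5] under the symmetric difference, and in [6] under the Hausdorff distance with a nonvanishing gradient. Ohn [7] treats coverage and volume losses for conditional highest-density sets.

Berenfeld and Hoffmann [8] estimate a Hölder density on an unknown manifold without noise, and ask whether the manifold's regularity limits the rate. Our lower bound shows that it does for level sets in the presence of noise.

Several of our tools are borrowed. Removing noise with thin slabs comes from [9, 10]. Local fits of a manifold are analyzed in [11], and Divol [12] uses them to estimate its volume measure. Correcting a plug-in estimate by a second-order U-statistic follows Bickel and Ritov [13]. Our choice of scale is a form of the methods of Lepski [14] and of Goldenshluger and Nemirovski [15]. The lower bound uses moment matching, as in [16], together with Lindeberg's replacement method.

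## 3 Algorithm: A Corrected Density Filter

We observe two independent samples $X,X'$ of size $n$ from $P=p\,\mathrm{vol}_M+\nu$. Here $M\subset\mathbb R^D$ is a manifold and $\nu$ is noise.

**Definition 1.** The *$\alpha$-high-density set* is $H=\{x\in M:p(x)\ge\lambda\}$, where $\lambda$ is such that $P(H)=1-\alpha$.

Write $\ell=\log n$ and $m=\lceil\ell\rceil$. Ties and choices are resolved by a fixed measurable rule. If a step is undefined, the output is $X$.

**Algorithm 1 (Estimating $H$).** Parameter: $\alpha$.

1. Let $S_j$ be the set of points of $X$ whose $m$-nearest-neighbor radius in $X$ is at most $(\ell^2/n)^{1/j}$. Let $d$ be the least $j\ge1$ with $S_j\neq\emptyset$. Put $S=S_d$, $\rho=(\ell^2/n)^{1/d}$ and $\epsilon=\ell^2\rho$.
2. For each $y\in S$ and each dyadic $r\in[\epsilon,\ell^{-2}]$, compute the interval $I_r(y)$ of Algorithm 2.
3. Start from the value $0$ and go through $r$ in decreasing order, each time moving to the nearest point of $I_r(y)$. Call the final value $\hat p(y)$.
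4. Return the set $\hat H$ of the $\lceil(1-\alpha)n\rceil$ points of $S$ with the largest $\hat p$.

The intervals use the following functions.

- $\phi$ is a fixed smooth probability density supported in the unit ball of $\mathbb R^d$, and $\phi_r=r^{-d}\phi(\cdot/r)$.
- $K(t)=2(K_0*K_0)(2t)$, where $K_0=\sum_{i<m}(i+\frac12)\mathrm{Leg}_i(0)\mathrm{Leg}_i$ on $[-1,1]$ and $\mathrm{Leg}_i$ are the Legendre polynomials. Then $K$ is even, continuous, supported in $[-1,1]$ and bounded by $m^4$. It integrates to one, and its moments of orders $1,\dots,m-1$ vanish. Put $K_h(u)=\prod_{i\le d}h^{-1}K(u_i/h)$.
- $\chi$ is the indicator of $B(0,3/2)\subset\mathbb R^{D-d}$ convolved with $m$ copies of a fixed even mollifier scaled to radius $1/(2m)$. It equals one on $B(0,1)$ and vanishes outside $B(0,2)$. Its derivatives of order $i\le m$ are at most $(Cm)^i$. Put $\chi_s=\chi(\cdot/2s)-\chi(\cdot/s)$.
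- $J(A)=\det(I+A^\top A)^{1/2}$ is the volume element of a graph with gradient $A=(A_i^a)$.

**Algorithm 2 (Density interval at $y$ and scale $r$).** Put $R=1/\ell$ and $k=2$.

1. Choose a $d$-plane $T$ through $y$ that minimizes $\max_{x\in S\cap B(y,R)}d(x,T)$. Use tangential and normal coordinates $x=(u,z)$ centered at $y$.
2. Choose a smooth $\hat g$ on $\{|u|\le R\}$ with $|\nabla\hat g|\le1$ and $|\nabla^i\hat g|\le\ell$ for $2\le i\le k$. For every $|u_0|\le R/2$, its graph must contain $m$ points of $S\cap B(y,R)$ with $|u-u_0|\le\rho$.
3. Give $x$ the residual $\zeta=z-\hat g(u)$. Give it weight $1/J(\nabla\hat g(u))$ if $|u|\le R/4$ and $|\zeta|\le\epsilon^k$, and weight zero otherwise. Let $A_0$ be the mean over $X'$ of the weight times $\phi_r(u)$.
4. Put
$$w=\min\{\epsilon^2,(\epsilon^3/r)^{d/(d+1)}\},\qquad h=w/\epsilon,\qquad h_s=\sqrt{ws}/(\ell\epsilon),$$
where $s$ runs over the numbers $w,2w,4w,\dots$ below $2\epsilon^2$. Let $\Gamma_i^a=J^{-1}\partial J/\partial A_i^a$ and $\Gamma_{ij}^{ab}=(2J)^{-1}\partial^2J/\partial A_i^a\partial A_j^b$, evaluated at $\nabla\hat g(u)$. Summing over repeated indices, define
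$$\begin{aligned}
F_1(x)&=-\partial_i(\phi_r\Gamma_i^a)(u)\,\zeta^a,\\
F_2(x,x')&=\tfrac12\phi_r(u)\Gamma_{ij}^{ab}(u)\,\partial_{ij}\phi_h(u'-u)\,(\zeta'-\zeta)^a(\zeta'-\zeta)^b\,1\{|\zeta'-\zeta|\le w\},\\
F_3(x,x')&=\tfrac12\phi_r(u)\Psi(x,x'),\qquad \Psi(x,x')=\textstyle\sum_s\chi_s(\zeta-\zeta')K_{h_s}(u-u').
\end{aligned}$$
5. Split $X'$ into $40m$ equal blocks, discarding any remainder. In each block, average $F_i$ times the weights of its arguments, over points or over ordered pairs of distinct points. Let $A_i$ be the median of these averages.
6. Return $I_r(y)=[\hat p_r-\sigma_r,\hat p_r+\sigma_r]$, where
$$\hat p_r=A_0-A_1-\frac{A_2+A_3}{A_0},\qquad \sigma_r=\kappa\sqrt{\frac{A_0\ell}{nr^d}}+\ell^\kappa w,$$
and $\kappa$ is a sufficiently large constant depending only on $D$.

The statistics $A_1$ and $A_2$ correct the volume of the fitted graph. The statistic $A_3$ measures the noise that remains in the tube around it. The *smooth variant* uses $k=d+1$, skips steps 4 and 5, and takes $\hat p_r=A_0$ and $w=0$.

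## 4 Theoretical Analysis

We first bound the error uniformly over manifolds of bounded condition number, and then for a fixed manifold. We next give the lower bound, and finally turn to the trust score. All proofs are in the Appendix.

### 4.1 Analysis of Algorithm 1 on Manifolds with Noise

Fix $1\le d<D$, $0<\alpha<1$, $\beta>0$ and $L\ge1$.

**Assumption 1 (Manifold and noise).** $M$ is a smooth, compact, connected $d$-dimensional submanifold without boundary, with reach at least $1/L$. The function $p$ is continuous and $1/L\le p\le L$. For all $x$ and $s$, $\nu(B(x,s))\le Ls^{d+1}$.

Let $\Delta(x)$ be the Euclidean distance from $x\in M$ to the boundary $\partial H$ of $H$ in $M$, with a plus sign on $H$ and a minus sign elsewhere.

**Assumption 2 (Regularity of $H$).** The set $H$ exists, $P(M\setminus H)\ge1/L$, and:

1. $L^{-1}|\Delta|^\beta\le|p-\lambda|\le L|\Delta|^\beta$ on $M$.
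2. For $x\in H$ and $0<s\le1/L$, some $x'\in M\cap B(x,Ls)$ has $\Delta(x')\ge s$.

Let $\mathcal P$ be the class of distributions satisfying both assumptions, and let $d_H$ be the Hausdorff distance.

**Remark 1.** The mixture of [1, Theorem 3] corresponds to $p=(1-\eta)f_M$ and $\nu=\eta\mathcal F_E$, and its target is our $H$. Every bounded noise density satisfies our noise condition for some $L$.

Assumption 2 is our reading of [1, Assumption 1], following [3], on which that assumption is based. As printed, its first part measures distance to $H$ instead of $\partial H$, and its second part places no restriction on $H$. We also make explicit that $p\ne\lambda$ away from $\partial H$. Connectedness is used only in Lemma 5. If constants may depend on $P$, as in [1], it can be dropped by applying that lemma to a component that meets $\partial H$.

**Theorem 1.** *There are $C,n_0$, depending only on $D,\alpha,\beta,L$, such that the following holds for all $P\in\mathcal P$, $n\ge n_0$ and $1/n\le\delta\le1/2$. With probability at least $1-\delta$, Algorithm 1 satisfies $d_H(H,\hat H)\le C\psi_n$, where*
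$$\psi_n=\Big(\frac{\log n}{n}\Big)^{\frac1{2\beta+d}}+\Big(\frac{(\log n)^{(\kappa+6)D}}{n^3}\Big)^{\frac1{\beta(d+1)+d}}+\sqrt{\frac{\log(1/\delta)}n}.$$

For $d\ge2$ the last term is dominated by the first.

**Remark 2.** Theorem 3 of [1] is stated for up to about $n^{2\beta'/(2\beta'+d)}$ neighbors, with $\beta'=\max\{1,\beta\}$. The proof of its Lemma 11 requires $\beta'=\min\{1,\beta\}$, as in [4], and this gives (1). For $d=10$ and $\beta=1,3,10$, the exponents in (1) are $1/20$, $1/36$ and $1/120$. Theorem 1 gives $1/12$, $1/16$ and $1/40$.

### 4.2 Analysis on a Fixed Smooth Manifold

The constants in [1] may depend on the manifold. With that freedom, the middle term can be removed.

**Theorem 2.** *For the smooth variant, Theorem 1 holds with the bound*
$$d_H(H,\hat H)\le C\Big((\log n/n)^{1/(2\beta+d)}+\sqrt{\log(1/\delta)/n}\Big),$$
*where $n_0$, but not $C$, also depends on $M$.*

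### 4.3 A Matching Lower Bound

**Theorem 3.** *Let $2\le d<D$, and let $L$ be sufficiently large in terms of $d,\alpha,\beta$. There is $c>0$ such that, for all large $n$ and every estimator $\tilde H$ based on $n$ observations, some $P\in\mathcal P$ gives $d_H(H,\tilde H)\ge c\underline\psi_n$ with probability at least $1/4$. Here*
$$\underline\psi_n=\Big(\frac{\log n}{n}\Big)^{\frac1{2\beta+d}}+\Big(\frac1{n^3(\log n)^{8d+6}}\Big)^{\frac1{\beta(d+1)+d}}.$$

So Algorithm 1 is optimal up to a constant when $\beta(d-5)<2d$, and up to logarithms otherwise.

**Remark 3.** The new exponent has a simple heuristic explanation. Moving $H$ by $r$ requires changing $p$ by $w=r^\beta$ on a ball of radius $r$. That mass can be replaced by a layer of noise of thickness $w$. Tangent directions are uncertain to order $n^{-1/d}$, so a displaced point is exposed only by a neighbor within distance $wn^{1/d}$. The expected number of such pairs is $n^3r^dw^{d+1}$.

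For $D=d+1$, the noise in our construction has a bounded continuous density, as in [1]. For larger $D$ it lies in a $(d+1)$-dimensional subspace. We do not claim that the second term is necessary for uniformly bounded noise densities in codimension two or more.

### 4.4 Analysis of the Trust Score

Take $n$ labeled observations. Suppose that each class $i$ has probability at least $1/L$ and a conditional law in $\mathcal P$, with high-density set $H^{(i)}$. As in [1, Theorem 4], assume for some $0\le\gamma<1$ that
$$d(x,H^{(i)})<(1-\gamma)\,d(x,H^{(j)})\ \Longrightarrow\ \mathbb P(y=i\mid x)>\mathbb P(y=j\mid x).\tag{2}$$
Run Algorithm 1 on the two halves of each class. For a classifier $h$, put $a=d(x,\hat H^{(h(x))})$ and $b=\min_{j\ne h(x)}d(x,\hat H^{(j)})$. The trust score is $b/a$. Let $h^*$ be the Bayes classifier.

**Theorem 4.** *(i) Fix $0<\delta\le1/2$ and put $\varepsilon_n=C\psi_n$, with $C$ sufficiently large. For large $n$, with probability at least $1-\delta$, for all $x$ and $h$,*
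$$a<(1-\gamma)b-2\varepsilon_n\Rightarrow h(x)=h^*(x),\qquad b<(1-\gamma)a-2\varepsilon_n\Rightarrow h(x)\ne h^*(x).$$
*One of these two tests applies whenever some $i$ satisfies $d(x,H^{(i)})<(1-\gamma)d(x,H^{(j)})-4\varepsilon_n$ for all $j\ne i$.*

*(ii) Under the conditions of Theorem 3, consider any procedure that decides from the data, for each $x$, whether $h^*(x)=1$. There is a problem with two equally likely classes, satisfying (2) with $\gamma=0$, on which the following has probability at least $1/4$: the procedure errs or abstains at some $x$ with $|d(x,H^{(1)})-d(x,H^{(2)})|\ge c\underline\psi_n$.*

## Conclusion

We have found the minimax exponent for the filtering step of the trust score, and for the resulting guarantee, for all $2\le d<D$ and $\beta>0$. A logarithmic gap remains when $\beta(d-5)\ge2d$, and our lower bounds do not cover curves. The results are statistical: we do not claim that the fit in Algorithm 2 can be computed efficiently.

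# Appendix

Throughout, $n$ is large. The constants $c,C$, and those in $O(\cdot)$ and $\lesssim$, depend only on $D,\alpha,\beta,L$. We write $\tilde O(t)$ for a quantity bounded by $t$ times a power of $\ell$ whose exponent depends only on $D$. Points of $M$ are called *inliers*, and all other points are *noise points*. Note that $\nu(M)=0$.

## A Supporting Results for the Proof of Theorem 1

We use the following standard consequences of the reach bound [17, 11].

- The second fundamental form is bounded by $L$, and $d(x'-x,T_xM)\le L|x'-x|^2/2$ for $x,x'\in M$.
- For $x\in M$ and $s\le c$, the set $M\cap B(x,s)$ is connected and has volume comparable to $s^d$.
- Over any plane at angle at most $c$ to $T_xM$, the set $M\cap B(x,c)$ is a graph with bounded first and second derivatives. Its domain contains the ball of radius $c/2$ about the projection of $x$.

Since $\mathrm{vol}(M)\le L$, it follows that $O(s^{-d})$ balls of radius $s\le c$ cover $M$, and that the intrinsic diameter of $M$ is bounded.

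**Lemma 1.** *With probability $1-O(n^{-2})$, Algorithm 1 finds the true $d$, and:*

*(a) every ball of radius $\rho$ centered on $M$ contains $m$ inliers of $X$;*

*(b) every ball of radius $4\rho$ contains at most $4d$ noise points of $X$;*

*(c) $X\cap M\subseteq S$, and every point of $S$ is within $\rho$ of $M$.*

*Proof.* A ball of radius $\rho/2$ centered on $M$ has expected inlier count at least $c\ell^2$. Chernoff's bound on a $\rho/2$-net gives (a).

If (b) fails, some noise point has $4d$ others within $8\rho$. This has probability at most $n(Cn\rho^{d+1})^{4d}=\tilde O(n^{-3})$.

For $j<d$, every ball of radius $(\ell^2/n)^{1/j}$ has mass at most $n^{-1-1/d}$. So $\mathbb P(S_j\neq\emptyset)\le n^{1-(m-1)/d}$. Finally, (a) and (b) imply (c), and in particular $S_d\neq\emptyset$. ∎

For the rest of this section, condition on such a sample $X$. Fix $y\in S$, and let $\bar y$ be its nearest point in $M$.

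**Lemma 2.** *In the coordinates of Algorithm 2, $M$ agrees in $B(y,2R)$ with the graph of a function $g$ satisfying $|g(0)|\le2\rho$, $|\nabla g|\lesssim R$ and $|\nabla^2g|\lesssim1$. A fit $\hat g$ exists. For any such fit, $e=g-\hat g$ satisfies*
$$|e|\le\epsilon^k,\qquad|\nabla e|\le\epsilon^{k-1},\qquad|\nabla^2e|\le2\ell\qquad\text{on }\{|u|\le R/4\}.$$

*Proof.* By (c), $S\cap B(y,R)$ is within $CR^2$ of $y+T_{\bar y}M$, and hence within $CR^2$ of $T$. By (a), each point of $y+T_{\bar y}M$ within $R/2$ of $y$ is within $CR^2$ of $S\cap B(y,R)$. So the angle between the two planes is $O(R)$, which gives the first claim. By (a), $g$ itself is an admissible fit.

The points of $S\cap B(y,R)$ with $|u-u_0|\le\rho$ lie within $4\rho$ of $(u_0,g(u_0))$. By (b), one of the $m$ such points on the graph of $\hat g$ is an inlier. So $e$ has a zero within $\rho$ of every $u_0$ with $|u_0|\le R/2$.

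We now use the argument for scattered zeros from [18]. Let $\Pi$ be the Taylor polynomial of $e$ of degree $k-1$ at a point $u_0$ with $|u_0|\le R/4$. Take suprema over $B(u_0,A\rho)$, where $A$ is a constant. Markov's inequality for polynomials gives $\sup|\nabla\Pi|\le C\sup|\Pi|/(A\rho)$. Each point of the ball is within $2\rho$ of a zero of $e$ in the ball, so
$$\sup|\Pi|\le C\ell(A\rho)^k+(2C/A)\sup|\Pi|.$$
Taking $A=4C$ gives $|e(u_0)|\lesssim\ell\rho^k$ and $|\nabla e(u_0)|\lesssim\ell\rho^{k-1}$. ∎

Now let $k=2$ and fix a scale $r$. The definitions give
$$\epsilon^3\le\epsilon^3/r\le w\le\epsilon^2,\quad \epsilon^2\le h\le\epsilon,\quad \epsilon^2/\ell\le h_s\le2\epsilon/\ell,\quad \epsilon h_s\le s/\ell.\tag{3}$$
All statistics involve only points with $|u|\le2r$. The graph of $g$ over this set lies in $B(\bar y,3r)$. Let $\omega$ be the oscillation of $p$ on $M\cap B(\bar y,3r)$.

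Let $\mu=\mu_M+\mu_E$ be $P$ multiplied by the weight, split into its inlier and noise parts. Under $\mu_M$ we have $\zeta=e(u)$, and $u$ has density $q=pJ(\nabla g)/J(\nabla\hat g)$. Under $\mu_E$ we have $|\zeta-e(u)|\le2\epsilon^2$. Covering by balls of radius $O(s)$ gives, for all $t,s>0$,
$$\mu_E\{|u-u_0|\le t,\ |\zeta-e(u)|\le s\}\lesssim(t+s)^ds.\tag{4}$$
In particular, for $t\ge\epsilon^2/\ell$, the set $\{|u-u_0|\le t\}$ has $\mu_E$-mass $\tilde O(t^d\epsilon^2)$ and $\mu$-mass $O(t^d)$.

Define
$$V=\int\phi_r\frac{J(\nabla g)}{J(\nabla\hat g)},\qquad \bar p=\frac1V\int\phi_rq,\qquad V_1=\int\phi_r\Gamma_i^a\,\partial_ie^a,$$
$$V_2=\frac12\int\phi_r\Gamma_{ij}^{ab}(\partial_ie^a\partial_je^b+\partial_je^a\partial_ie^b),\qquad V_3=\int\phi_r\,d\mu_E.$$
Then $\bar p$ is an average of values of $p$ on $M\cap B(\bar y,3r)$, and $q=\bar p+O(\omega+\epsilon)$ for $|u|\le2r$. Also $V=1+O(\epsilon)$ and $|V_2|+V_3\lesssim\epsilon^2$.

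**Lemma 3 (Means).** *Up to errors $\tilde O(w+\epsilon\omega)$,*
$$\mathbb EA_0=\bar p(1+V_1+V_2)+V_3,\quad \int F_1\,d\mu=\bar pV_1,\quad\iint F_2\,d\mu\,d\mu=\bar p^2V_2,\quad\iint F_3\,d\mu\,d\mu=\bar pV_3.$$

*Proof. The mean of $A_0$.* We have $\mathbb EA_0=\bar pV+V_3$. Expand $J$ to second order at $\nabla\hat g$, with remainder $O(\epsilon^3)$. The quadratic term differs from $V_2$ by the integral of $\frac12\phi_r\Gamma_{ij}^{ab}$ against
$$\partial_ie^a\partial_je^b-\partial_je^a\partial_ie^b=\partial_i(e^a\partial_je^b)-\partial_j(e^a\partial_ie^b).$$
Integration by parts bounds this difference by $\tilde O(\epsilon^3/r)=\tilde O(w)$.

*The mean of $F_1$.* We have $|F_1|=\tilde O(r^{-d}\epsilon^2/r)$. Replacing $q$ by $\bar p$ and dropping $\mu_E$ therefore costs $\tilde O((\epsilon^2/r)(\omega+\epsilon))$. What remains equals $\bar pV_1$, by integration by parts.

*The mean of $F_2$.* We have $|F_2|\lesssim r^{-d}h^{-d}\epsilon^2$, and $F_2$ vanishes unless $|u|\le r$ and $|u-u'|\le h$. So pairs containing a noise point contribute $\tilde O(\epsilon^4)$.

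For inlier pairs the indicator equals one, because $\epsilon h=w$. Replacing $q(u)q(u')$ by $\bar p^2$ costs $O(\epsilon^2(\omega+\epsilon))$. With $u'=u+hv$,
$$(\zeta'-\zeta)^a(\zeta'-\zeta)^b=h^2(\nabla e^a(u)\cdot v)(\nabla e^b(u)\cdot v)+\tilde O(\epsilon h^3).$$
The remainder contributes $\tilde O(\epsilon h)=\tilde O(w)$. Two integrations by parts in $v$ turn the main term into $\bar p^2V_2$.

*The mean of $F_3$.* The function $\chi_s$ is supported in $\{s\le|\cdot|\le4s\}$. Two inliers with $K_{h_s}(u-u')\ne0$ satisfy $|\zeta-\zeta'|\le\sqrt d\,\epsilon h_s<s$. So $\Psi$ vanishes on inlier pairs. By (4), pairs of two noise points contribute $\tilde O(\epsilon^4)$.

For a noise point $x$, put $z_0=\zeta-e(u)$. Then
$$\int\Psi(x,\cdot)\,d\mu_M=\bar p\sum_s\int\chi_s\big(z_0-e(u+h_sv)+e(u)\big)K_1(v)\,dv+\tilde O(\omega+\epsilon).$$
Replace $e(u+h_sv)-e(u)$ by $h_s\nabla e(u)v$. This costs $\tilde O(h_s^2/s)=\tilde O(w/\epsilon^2)$. Next expand $\chi_s$ at $z_0$ to degree $m-1$. All nonconstant terms integrate to zero against $K_1$. By (3), the remainder is at most
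$$(Cm\epsilon h_s/s)^m/m!\le (2C)^m/m!\le1/n.$$
Since $|z_0|\le2\epsilon^2$, the sum $\sum_s\chi_s(z_0)$ telescopes to $1-\chi(z_0/w)$. Therefore
$$\int\Psi(x,\cdot)\,d\mu_M=\bar p\,(1-\chi(z_0/w))+\tilde O(\omega+w/\epsilon^2).$$
Integrate this against $\frac12\phi_r\,d\mu_E$, which has mass $O(\epsilon^2)$. By (4), the term $\chi(z_0/w)$ contributes $O(w)$. The result is $\frac12\bar pV_3+\tilde O(w+\epsilon^2\omega)$.

Pairs in the opposite order give the same value. Indeed, $\Psi$ is symmetric, and replacing $\phi_r(u)$ by $\phi_r(u')$ costs $\tilde O(\epsilon^3/r)$. ∎

**Lemma 4 (Intervals).** *With probability $1-O(n^{-2})$, for all $y$ and $r$, we have $A_0\lesssim1$ and $|\hat p_r-\bar p|\le\sigma_r+\omega/\ell$.*

*Proof.* Put $\vartheta=\sqrt{\ell/(nr^d)}$, which tends to zero uniformly in $r$. By Bernstein's inequality, with probability $1-n^{-5}$,
$$|A_0-\mathbb EA_0|\le C_D\sqrt{A_0}\,\vartheta,$$
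where $C_D$ depends only on $D$. In particular, $A_0=\bar p+O(\epsilon+\vartheta)$.

A pair average over $n'$ points has variance $O(v_1/n'+v_2/n'^2)$. Here $v_1$ bounds the second moment of the kernel's conditional mean given either argument, and $v_2$ bounds the second moment of the kernel. The weights are at most one, so we may bound both by integrating against $\mu$.

The function $F_1$ and the conditional means of $F_2$ are $\tilde O(r^{-d}\epsilon)$. The conditional means of $F_3$ are $\tilde O(r^{-d})$ at noise points and $\tilde O(r^{-d}\epsilon^2)$ at inliers. All of these have second moment $\tilde O(\epsilon^2r^{-d})$.

The second moment of $F_2$ is $O(\epsilon^4r^{-d}h^{-d})$. The $s$-th term of $F_3$ is nonzero only for two noise points, or for an inlier and a noise point with $|z_0|\le5s$. By (4), these pairs have mass $\tilde O(r^dh_s^d(\epsilon^4+s))$. So that term has second moment $\tilde O(sr^{-d}h_s^{-d})$. Moreover,
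$$sh_s^{-d}=\ell^dwh^{-d}(s/w)^{1-d/2}\le\ell^dwh^{-d}.$$
For $d=1$ this inequality holds because $w=\epsilon^2$, so that only $s=w$ occurs.

Each block average therefore has variance
$$\tilde O\Big(\frac{\epsilon^2}{nr^d}+\frac{w}{n^2r^dh^d}\Big)=\tilde O(\epsilon^2\vartheta^2+w^2).$$
To check the equality, use $1/n\le\epsilon^d$. If $w<\epsilon^2$, the second fraction is at most $w^{1-d}(\epsilon^3/r)^d=w^2$. If $w=\epsilon^2$, it is at most the first fraction.

By the inequalities of Chebyshev and Hoeffding, each median is within two standard deviations of the corresponding mean with probability $1-n^{-5}$. Substitute Lemma 3 into the definition of $\hat p_r$. The terms $V_1,V_2,V_3$ cancel, up to an error $O(\epsilon^2|A_0-\bar p|)$ from the denominator. This leaves
$$|\hat p_r-\bar p|\le C_D\sqrt{A_0}\,\vartheta+\tilde O(w+\epsilon\omega+\epsilon\vartheta).$$
Choose $\kappa$ large and take a union bound over the $O(n\ell)$ pairs $(y,r)$. ∎

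## B Proof of Theorem 1

The next lemma is what removes the term $n^{-1/2d}$.

**Lemma 5.** *For $0<r\le c$, both $\{-r\le\Delta<0\}$ and $\{0\le\Delta\le r\}$ have probability at least $cr$.*

*Proof.* We use the following result of Yau [19]. On a closed connected manifold, $\int|\nabla F|\ge c\inf_a\int|F-a|$ for all Lipschitz $F$. The constant depends only on the dimension, lower bounds for the Ricci curvature and the volume, and an upper bound for the diameter. These bounds are uniform over $\mathcal P$.

Let $A$ be $H$ or $M\setminus H$. Put $F=\min\{1,d(\cdot,A)/r\}$ and $G=\{x\in M\setminus A:d(x,A)<r\}$. If $\mathrm{vol}(G)\ge\frac12\mathrm{vol}(M\setminus A)$, then $\mathrm{vol}(G)\ge c$. Otherwise $F$ takes each of the values $0$ and $1$ on a set of volume at least $c$, so $\mathrm{vol}(G)/r\ge\int|\nabla F|\ge c$.

Small balls in $M$ are connected, so $|\Delta|\le r$ on $G$. Since $p\ge1/L$, the lemma follows. ∎

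*Proof of Theorem 1.* Work on the events of Lemmas 1 and 4. Choose a dyadic $r\in[C_0\psi_n,2C_0\psi_n]$, where $C_0$ is a large constant. This scale lies in $[\epsilon,\ell^{-2}]$. The first two terms of $\psi_n$ ensure that $\sigma_r\lesssim r^\beta$.

*Step 1: the scores.* Let $[p_-,p_+]$ be the range of $p$ on $M\cap B(\bar y,3r)$, so that $\omega=p_+-p_-$. By Lemma 4, every $I_{r'}(y)$ with $r'\le r$ meets $[p_--\omega/\ell,\,p_++\omega/\ell]$. After the step at scale $r$, the running value therefore lies in
$$[p_--\omega/\ell-2\sigma_r,\ p_++\omega/\ell+2\sigma_r].$$
Each later step projects onto an interval that meets this one, so the value stays in it.

If $|\Delta(\bar y)|\ge6r$, then $\Delta$ has constant sign on the connected set $M\cap B(\bar y,3r)$ and varies there by a factor of at most three. Assumption 2.1 now gives
$$|\hat p(y)-\lambda|\lesssim(|\Delta(\bar y)|+r)^\beta\quad\text{for all }y\in S,\tag{5}$$
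$$\operatorname{sgn}(\Delta(\bar y))\,(\hat p(y)-\lambda)\ge c|\Delta(\bar y)|^\beta\quad\text{if }|\Delta(\bar y)|\ge C_1r.\tag{6}$$

*Step 2: the threshold.* Let $\hat\lambda$ be the $\lceil(1-\alpha)n\rceil$-th largest score. Put
$$G_-=\{x\in M:\Delta(x)\ge-r\},\qquad G_+=\{x\in M:\Delta(x)>r\}\cup\{x:0<d(x,M)\le\rho\}.$$
The noise within $\rho$ of $M$ has mass $O(\rho)=o(r)$. By Lemma 5, $P(G_-)\ge1-\alpha+cr$ and $P(G_+)\le1-\alpha-cr$. For $C_0$ large, Hoeffding's inequality gives, with probability at least $1-\delta/2$,
$$|X\cap G_+|<(1-\alpha)n\le|X\cap G_-|.$$
By (5) and (6), all points of $X\cap G_-$ score at least $\lambda-Cr^\beta$, and all points of $S\setminus G_+$ score at most $\lambda+Cr^\beta$. Hence $|\hat\lambda-\lambda|\le Cr^\beta$.

*Step 3: the distance.* By (6), there is $C_2\ge1$ such that $y\in S$ is kept if $\Delta(\bar y)\ge C_2r$ and discarded if $\Delta(\bar y)\le-C_2r$. So every point of $\hat H$ is within $C_2r+\rho$ of $H$.

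Conversely, let $x\in H$. Assumption 2.2 gives $x'$ within $2LC_2r$ of $x$ with $\Delta(x')\ge2C_2r$. By Lemma 1, some inlier of $X$ is within $\rho$ of $x'$, and this inlier is kept. Thus $d_H(H,\hat H)\lesssim r$. The total failure probability is at most $\delta/2+O(n^{-2})\le\delta$. ∎

## C Proof of Theorem 2

For a fixed smooth compact $M$, the derivatives of the local graphs $g$ up to order $d+1$ are uniformly bounded. They are at most $\ell$ once $n\ge n_0(M)$, and then Lemma 2 holds with $k=d+1$.

It follows that $V=1+O(\epsilon^d)$ and, by (4), that $V_3=O(\epsilon^{d+1})$. So $\mathbb EA_0=\bar p+\tilde O(1/n)=\bar p+o(\vartheta)$. Bernstein's inequality now gives Lemma 4 for the smooth variant.

Appendix B applies unchanged. The middle term of $\psi_n$ is not needed, since it served only to ensure $\ell^\kappa w\le r^\beta$. ∎

## D Supporting Results for the Proof of Theorem 3

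It suffices to work in $\mathbb R^{d+1}$, because an isometric embedding in $\mathbb R^D$ preserves both assumptions. Write points as $(u,z)$. From here on, $r$ is a polynomially small number to be chosen, and $w=\ell^5r^\beta$.

**The base distribution.** Let $M_0$ be the smooth boundary of a convex body, chosen to meet the box $\mathcal B=[-3,3]^d\times[-2,2]$ exactly in the face $[-3,3]^d\times\{0\}$. We identify this face with $[-3,3]^d$. Let $H_0=[-1,1]^d$, with signed distance $\Delta_0$, and put $\lambda=(1-\alpha)2^{-d-1}$.

Choose a positive, continuous, strictly increasing $\Theta$ with $\Theta(t)=\lambda+\operatorname{sgn}(t)|t|^\beta$ near zero. Choose it so that $p_0=\Theta(\Delta_0)$ has mass $1-\alpha$ on $H_0$ and at most $\alpha/2$ on the rest of $M_0$. Fix three further measures with continuous, compactly supported densities:

- $\nu_0$ has mass $\alpha/4$. Its Lebesgue density is supported in $[-3,3]^d\times[-1,1]$ and is positive on $[-2,2]^d\times[-\frac12,\frac12]$.
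- $U_1$ is a probability on the face, supported in $[-\frac12,\frac12]^d$.
- $U_2$ is a probability with a Lebesgue density, supported away from $\mathcal B\cup M_0$.

**The hypotheses.** For $1\le j\le r^{-1/3}/2$, let $c_j=(1+5r,jr^{1/3},0,\dots,0)$. Within the face, put $H_j=H_0\cup B(c_j,r)$, with signed distance $\Delta_j$. Let $f_j$ be $\Theta(\Delta_j)-\Theta(\Delta_0)$ times a radial cutoff that falls linearly from one on $B(c_j,2r)$ to zero outside $B(c_j,3r)$. The $f_j$ are translates of each other, and $0\le f_j\lesssim r^\beta$. For $\iota\in\{0,1\}$, put
$$Q_j=(p_0+f_j)\,\mathrm{vol}_{M_0}+\nu_0-\iota f_j(u)\,w^{-1}K(z/w)\,du\,dz.$$
The subtracted density is $O(1/\ell)$, so $Q_j$ is a positive measure.

Let $g$ be smooth, with $\|g\|_{C^2}\lesssim1/\ell$. We require that it is supported in $B(c_1,4r)\cup B(c_2,4r)$ and that its two pieces are translates of each other. On $\mathcal B$, put $\Phi_g(u,z)=(u,z+g(u))$ and $J_g=(1+|\nabla g(u)|^2)^{1/2}$. Elsewhere, let $\Phi_g$ be the identity and $J_g=1$. Define
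$$P_{j,g}=(\Phi_g)_\#(J_gQ_j)-a_1(g)U_1+a_2(g)U_2,$$
where
$$a_1(g)=\int_{B(c_j,r)}J_g\,(p_0+f_j)\,du,\qquad a_2(g)=1+a_1(g)-\int J_g\,dQ_j.$$
We use either $g=0$ with any $j$, or general $g$ with $j\in\{1,2\}$. In both cases $a_1$ and $a_2$ do not depend on $j$. Also $a_1=O(r^d)$ and $a_2\ge\alpha/5$.

**Lemma 6.** *For $L$ sufficiently large, $P_{j,g}\in\mathcal P$, and its high-density set is $\Phi_g(H_j)$.*

*Proof.* The manifold $\Phi_g(M_0)$ is a $C^2$-small perturbation of $M_0$, so its reach is bounded below [17, Theorem 4.19]. Distances change by a factor $1+o(1)$. The noise has a bounded continuous density. Since $J_g$ is the volume element, the manifold density at $\Phi_g(x)$ is $p_0(x)+f_j(x)$, apart from a change of $O(r^d)$ deep inside $H_0$.

On $B(c_j,2r)$ this density is $\Theta(\Delta_j)$. Elsewhere, $p_0+f_j$ lies between $\Theta(\Delta_0)$ and $\Theta(\Delta_j)$. There the two signed distances have the same sign, and $|\Delta_j|\le|\Delta_0|\le7|\Delta_j|$. So the $\lambda$-level set is $\Phi_g(H_j)$, and Assumption 2.1 holds. The choice of $a_1,a_2$ gives this set mass $1-\alpha$ and gives total mass one. The rest of the manifold has mass bounded below.

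Assumption 2.2 is clear for points of the cube. For points of $B(c_j,r)$, take $x'$ in that ball if $s\le r/2$, and in the cube otherwise. ∎

**Lemma 7.** *Suppose $\beta(d-5)>2d$. Take $\iota=1$ and $r=(n^3\ell^{8d+6})^{-1/(\beta(d+1)+d)}$. There is a prior on $g$, with $\|g\|_\infty=o(r)$, such that the total variation distance between $\mathbb E_gP_{1,g}^{\otimes n}$ and $\mathbb E_gP_{2,g}^{\otimes n}$ tends to zero.*

*Proof.* Put $t_0=n^{-1/d}$. The condition on $\beta$ gives $t_0=o(r)$ and $\ell^3w=o(t_0^2)$.

*Step 1: the prior.* For each scale $t=2^{-i}t_0\ge\sqrt w$ with $i\ge0$, let $\mathcal N_t$ be a maximal $t/10$-separated subset of $B(c_1,3r)$. Let $\varphi$ be smooth, equal to one on $B(0,\frac14)$ and supported in $B(0,\frac12)$. Near $c_1$, put
$$g_\theta(u)=\ell^{-2}\sum_t\sum_{a\in\mathcal N_t}t^2\,\varphi\Big(\frac{u-a}t\Big)\ \theta_{t,a}\cdot\Big(1,\frac{u-a}t\Big),\qquad\theta_{t,a}\in\mathbb R^{d+1},$$
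and copy this function near $c_2$. There are $O(\ell)$ scales, each with bounded overlap. So $\|g_\theta\|_{C^2}\lesssim1/\ell$ and $\|g_\theta\|_\infty\lesssim t_0^2$ whenever the coordinates of $\theta$ are bounded.

Let the coordinates be independent, each distributed as the mean of $m+2$ independent uniform variables on $[-1,1]$. Call the joint density $\pi$. The density of one coordinate is $C^m$, and for $i\le m$ its $i$-th derivative has $L^1$ norm at most $(m+2)^i$.

*Step 2: replacing one observation.* We can write $P_{j,g}=(\Phi_g)_\#(W_gP_{j,0})$, where $W_g=1+o(1)$. In $\mathcal B$, over the two balls that support $g$, we have $W_g=J_g$. On the supports of $U_1$ and $U_2$, $W_g$ is affine in $a_1(g)$ and $a_2(g)$, with bounded coefficients. Elsewhere $W_g=1$. We call a point drawn from $W_gP_{j,0}$ *latent*. Also,
$$P_{1,g}-P_{2,g}=\int(f_1-f_2)(u)J_g(u)\Big[\delta_{(u,g(u))}-\int K(s)\,\delta_{(u,g(u)+sw)}\,ds\Big]du.\tag{7}$$

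Telescope $P_{1,g}^{\otimes n}-P_{2,g}^{\otimes n}$ into $n$ products, each containing one factor (7). Integrate one such product against $\pi$ and against a test function bounded by one. Fix $u$ and the other $n-1$ latent points $x_l$. These are integrated against $(f_1-f_2)\,du$ and the measures $P_{j,0}$, none of which depends on $\theta$. The remaining integral is
$$\mathcal I=\int G(\theta)\Big[\mathcal T(\theta,0)-\int K(s)\mathcal T(\theta,sw)\,ds\Big]d\theta,\qquad G=\pi W,\quad W(\theta)=J_{g_\theta}(u)\prod_lW_{g_\theta}(x_l).$$
Here $\mathcal T(\theta,z)$ is the test function evaluated at $(u,g_\theta(u)+z)$ and the points $\Phi_{g_\theta}(x_l)$. We always have $|\mathcal I|\lesssim\ell^4\|G\|_1$.

*Step 3: exceptional configurations.* Consider $u$ and the horizontal positions of the latent points that lie in $\mathcal B$ over the two balls. Translate those near $c_2$ to the ball around $c_1$. Let $\rho_1\le\rho_2$ be the two smallest distances from $u$ to the other positions, truncated at $t_0$. Put $b=\ell^3w$, and call the configuration *bad* if $\rho_1\rho_2<b$.

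For each $\theta$, the latent points are independent, and their translated positions have bounded densities. If the configuration is bad and $\rho_2=t_0$, then some position is within $b/t_0$ of $u$. This has probability $O(n^2b^d)$.

If it is bad and $\rho_2<t_0$, take the smallest scale $t\ge\max\{\rho_2,\sqrt b\}$. Then two distinct points have positions within $2b/t$ and $t$ of $u$. This has probability $O(n^2b^d)$ for each $t$. Hence $\mathbb P(\text{bad})\lesssim\ell n^2b^d$, uniformly in $\theta$ and $u$.

*Step 4: moving only one observation.* Suppose the configuration is not bad. There is a scale $t\in(\rho_2/2,\rho_2]$, and a point $a\in\mathcal N_t$ with $|u-a|\le t/10$. The ball $B(a,t/2)$ contains no other position, except possibly the nearest one, $u'$. If $\rho_1=t_0$, let $u'$ be any point at distance $t_0$ from $u$.

Let $v$ be the coefficient vector, supported on the block $(t,a)$, for which
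$$v_{t,a}\cdot\Big(1,\frac{\cdot-a}t\Big)=\frac{\langle\,\cdot-u',\,u-u'\rangle}{t\rho_1}.$$
Then $|v|\lesssim1$, the function $g_v$ vanishes at all other positions, and $g_v(u)=\ell^{-2}t\rho_1\ge\ell w/2$. Put $\tau=w/g_v(u)\le2/\ell$. We get $\mathcal T(\theta,sw)=\mathcal T(\theta+s\tau v,0)$. A change of variables, Taylor's formula in $L^1$ and the vanishing moments of $K$ now give
$$|\mathcal I|\le\Big\|G-\int K(s)\,G(\cdot-s\tau v)\,ds\Big\|_1\le\|K\|_1\frac{\tau^m}{m!}\|\partial_v^mG\|_1.$$

To bound the derivative, fix the other blocks and let $\theta_{t,a}$ range over a complex polydisc of large constant radius. On it, $W$ extends holomorphically, because $\sum_i(\partial_ig_\theta)^2=o(1)$. At most two Jacobian factors vary, those at $u$ and $u'$. The numbers $a_1,a_2$ vary by $O(t^d)=O(1/n)$, so each remaining factor changes by a ratio $1+O(1/n)$. Thus $|W|$ varies by at most a constant factor on the polydisc.

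Cauchy's estimate gives $|\partial_v^iW|\lesssim i!\,W$ on the support of $\pi$. Apply Leibniz's rule and integrate first over the block $(t,a)$, on which $W$ is constant up to a bounded factor:
$$\|\partial_v^mG\|_1\lesssim\sum_{i=0}^m\binom mi\,i!\,(Cm)^{m-i}\,\|G\|_1\le m!\,e^{Cm}\|G\|_1.$$
Since $\tau\le2/\ell$, we obtain $|\mathcal I|\le n^{-2}\|G\|_1$.

*Step 5: summing.* The integral of $\|G\|_1$ over any set of configurations is at most twice the probability of that set, averaged over the prior. Also $\int|f_1-f_2|\lesssim r^{\beta+d}$. So the total variation distance is at most a constant times
$$nr^{\beta+d}\big(n^{-2}+\ell^5n^2b^d\big)\le n^{-1}+\ell^{8d+5}n^3r^{\beta(d+1)+d}=n^{-1}+\ell^{-1}.\qquad∎$$

## E Proof of Theorem 3

The horizontal projection of $\Phi_g(H_j)$ is $H_j$, and $d_H(H_i,H_j)\ge5r$ for $i\ne j$. So an estimate with error at most $2r$ identifies $j$. We give two families in which every test of $j$ errs with probability at least $1/3$ under some member.

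First take $g=0$, $\iota=0$ and $r=c(\ell/n)^{1/(2\beta+d)}$. Then $P_{i,0}-P_{j,0}=(f_i-f_j)\,\mathrm{vol}_{M_0}$. The Kullback–Leibler divergences between the $n$-fold products are therefore $O(nr^{2\beta+d})=O(c^{2\beta+d}\ell)$. The logarithm of the number of hypotheses is at least $\ell/(4(2\beta+d))$. Fano's inequality gives the claim when $c$ is small.

If $\beta(d-5)\le2d$, the first term of $\underline\psi_n$ is the larger one, and we are done. Otherwise, Lemma 7 supplies the second family, with $r$ equal to the second term. ∎

## F Proof of Theorem 4

*(i)* With probability tending to one, every class has at least $n/(2L)$ observations. Condition on the labels, apply Theorem 1, and take a union bound over the at most $L$ classes. This gives $|d(x,\hat H^{(i)})-d(x,H^{(i)})|\le\varepsilon_n$ for all $x$ and $i$.

If $a<(1-\gamma)b-2\varepsilon_n$, then $d(x,H^{(h(x))})<(1-\gamma)d(x,H^{(j)})$ for every $j\ne h(x)$. By (2), $h(x)=h^*(x)$. If $b<(1-\gamma)a-2\varepsilon_n$, the same reasoning shows that the class attaining $b$ has a larger posterior probability than $h(x)$.

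Finally, the stated gap implies $d(x,\hat H^{(i)})<(1-\gamma)d(x,\hat H^{(j)})-2\varepsilon_n$ for all $j\ne i$. So the first test applies if $h(x)=i$, and the second applies otherwise.

*(ii)* Let class 1 have law $P_{j,g}$, from either family of Appendix E. For class 2, complete $p_0\,\mathrm{vol}_{M_0}+\nu_0$ to a probability by adding a multiple of $U_2$, and reflect it in the hyperplane $\{u_1=\Lambda\}$. Take the constant $\Lambda$ so large that every point in the support of each class is strictly closer to its own high-density set than to the other.

Put $x_0=(\Lambda,0,\dots,0)$. To each class add the noise density
$$n^{-2}\,(1-|x-x_0|)_+\,\big(d(x,\text{other set})-d(x,\text{own set})\big)_+,$$
and remove the same mass from its copy of $U_2$. Both laws remain in $\mathcal P$, with the same high-density sets. Wherever the distribution determines the posterior, it now favors the nearer set. Define it in the same way elsewhere. Then (2) holds with $\gamma=0$. Up to $O(1/n)$ in total variation, the labeled sample can be simulated from $n$ draws of $P_{j,g}$ without knowing $j$ or $g$.

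Consider the test points $x_i=(\Lambda+r,ir^{1/3},0,\dots,0)$, one for each hypothesis. Each is at distance $\Lambda-1-r$ from $H^{(2)}$. Since $\|g\|_\infty=o(r)$, we have $d(x_j,H^{(1)})\le\Lambda-1-4r$. For $i\ne j$ we have $d(x_i,H^{(1)})=\Lambda-1+r$, because the lateral offset adds at least $cr^{2/3}$ to the distance to the ball around $c_j$.

So every test point has a gap of at least $2r$, and $h^*(x_i)=1$ exactly when $i=j$. A procedure that is correct at all of them identifies $j$. By Appendix E, it fails with probability at least $1/3-O(1/n)\ge1/4$ under some member of the family. ∎
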